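# Global Solution of Linear-Convex Control Problems with a Random Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the intensity of a random stopping time depends on the state and the control, the expected cost is generally not convex, even for a linear system with convex costs. We show that convexity is restored by fixing one sequence of numbers, the survival probabilities on a time grid. The data and the free motion are uniformly bounded, the running cost is convex and $\sigma$-strongly convex in the control, the terminal cost is smooth and convex, and the discount rate plus the intensity is bounded away from zero. The intensity is smooth and is either affine, or convex with stopping harmful, or concave with stopping beneficial. Under these assumptions, a globally $\varepsilon$-optimal control can be computed from $\exp[O(\sigma^{-1}\log^2(1/\varepsilon))]$ evaluations of the data and their gradients, in any state and control dimension. For $\sigma\le 1/2$ and $\varepsilon$ below a fixed power of $\sigma$, no method approximates the optimal cost throughout this class with an exponent of smaller order. If a second jump is allowed, then for fixed $\sigma\le1/4$ the number of evaluations needed is exponential in a power of $1/\varepsilon$.

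**Key Words.** Stochastic control, random stopping time, sufficient conditions, global optimization, oracle complexity.

## 1. Introduction

Boukas, Haurie, and Michel (Ref. 1) obtained a minimum principle for systems that move deterministically until a random time whose intensity depends on the state and the control. Sorger (Ref. 2) extended it under weaker assumptions. Such a system describes the interval between two jumps of a piecewise deterministic process (Ref. 3), and it is a standard model of machine failure, innovation, and environmental catastrophe. The minimum principle gives only necessary conditions. The question studied here is how a global optimum can be recognized and found.

There are two usual approaches. Sufficiency theorems based on convexity are obstructed by the survival probability, which multiplies the cost. Schumacher (Ref. 4) discusses this difficulty for endogenous discounting, and Goenka, Liu, and Nguyen (Ref. 5) overcome it for particular epidemic models. Dynamic programming is global, and Andrews and Vladimirsky (Ref. 6) give a fast method for randomly terminated problems. However, the size of a state grid grows exponentially with the dimension. For general stochastic control problems, such growth is unavoidable (Ref. 7).

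We consider linear systems with bounded data and convex costs. The running cost is $\sigma$-strongly convex in the control, and the terminal cost is smooth. The intensity is affine, convex with stopping harmful, or concave with stopping beneficial. The precise assumptions are in Section 2. We obtain four results.

(i) Once the survival probabilities are prescribed on a grid with mesh proportional to $\sigma$, what remains is a strongly convex problem. This reduction is exact. It gives a necessary and sufficient optimality condition, and it identifies what the minimum principle leaves undecided (Sections 3 and 4).

(ii) A globally $\varepsilon$-optimal control can be computed with $\exp[O(\sigma^{-1}\log^2(1/\varepsilon))]$ evaluations, independently of the dimensions (Section 5).

(iii) For approximating the optimal cost, the order of this exponent is the best possible when $\sigma\le1/2$ and $\varepsilon$ is below a fixed power of $\sigma$ (Section 6).

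(iv) With two successive jumps and fixed $\sigma\le 1/4$, the number of evaluations needed is exponential in a power of $1/\varepsilon$ (Section 7).

The lower bounds require that the common bound on the data exceed an absolute constant. With a constant intensity, polynomially many evaluations suffice. Thus, for fixed small $\sigma$, an uncontrolled stopping time, a controlled stopping time, and two jumps have three different orders of complexity.

Several ideas are borrowed. Reducing a variational problem by cutting time into short intervals goes back to Morse's broken geodesics (Ref. 8). There, the whole state is fixed at each cut, whereas here one scalar suffices. Enumerating a few nonconvex variables and solving a convex program in the others is the method of Vavasis (Ref. 9). The oracle model, the subgradient method, and the device of hiding a well at an unknown place are taken from Nemirovski and Yudin (Ref. 10). Our one-sided relaxation of the survival equation was suggested by the auxiliary control in Section 5 of Ref. 1.

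## 2. Linear-Convex Systems with a Random Stopping Time

Let $X\subset\mathbb R^p$ and $U\subset\mathbb R^m$ be compact convex sets. A control is a measurable function $u:[0,\infty)\to U$, and its trajectory solves
$$dx/dt=Ax+Bu,\qquad x(0)=x^0\in X.\tag{1}$$
The stopping time $T$ satisfies
$$P[T>t]=e^{-z(t)},\qquad z(t)=\int_0^tq(x(s),u(s))\,ds.$$
A running cost $L(x,u)$ is paid until $T$, and a terminal cost $\Phi(x(T))$ is paid at $T$. Both are discounted at the rate $\rho\ge0$. As in Ref. 1, the expected cost is
$$J(u)=\int_0^\infty e^{-\rho t-z(t)}\,[L(x,u)+\Phi(x)q(x,u)]\,dt.\tag{2}$$
Its infimum is denoted by $V(x^0)$.

Fix $\kappa\ge1$ and $0<\sigma\le1$. Vectors carry the Euclidean norm, and matrices and higher derivatives carry the associated operator norms.

**Assumption A1.** The sets $X$ and $U$ lie in the balls of radius $\kappa$ about the origin. Every trajectory starting in $X$ stays in $X$. The norms of $A$, $B$, and $e^{tA}$, $t\ge0$, are at most $\kappa$.

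**Assumption A2.** On $X\times U$, the function $L(x,u)-\sigma|u|^2/2$ is convex, $|L|\le\kappa$, and $L$ is $\kappa$-Lipschitz. On $X$, the function $\Phi$ is convex and of class $C^3$, with derivatives of orders $0$ to $3$ bounded by $\kappa$.

**Assumption A3.** On $X\times U$, the intensity $q$ is nonnegative and of class $C^2$, with first and second derivatives bounded by $\kappa$, and $1/\kappa\le\rho+q\le\kappa$. Moreover, one of the following holds:

(a) $q$ is affine;

(b) $q$ is convex, and $V\le\Phi$ on $X$;

(c) $q$ is concave, and $V\ge\Phi$ on $X$.

The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. In particular, they do not depend on $p$, $m$, or $\sigma$.

**Remark 2.1.** Put
$$\Omega(x,u)=\Phi'(x)(Ax+Bu)-\rho\Phi(x).\tag{3}$$
Integration by parts gives
$$J(u)=\Phi(x^0)+\int_0^\infty e^{-\rho t-z}(L+\Omega)\,dt.$$
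The inequality in (b) therefore holds if $L+\Omega\le0$, and that in (c) holds if $L+\Omega\ge0$. For example, (b) covers a machine that earns profits until it fails, with a convex failure rate. Case (c) covers a project that incurs costs until it succeeds, with diminishing returns to effort. The innovation model of Ref. 1, with $\rho>0$ and bounded nonnegative investment, falls under (a).

## 3. Reformulation as a Family of Convex Problems

Choose a mesh $0<h\le1$, and write $t_j=jh$ and $x_j=x(t_j)$. For a control $u$ and $t\in[t_j,t_{j+1}]$, define
$$\Delta_j(u)=\int_{t_j}^{t_{j+1}}q\,dt,\qquad E_j(t)=\exp\Big[-\int_{t_j}^t(\rho+q)\,ds\Big],\qquad c_j(u)=\int_{t_j}^{t_{j+1}}E_j\,(L+\Phi q)\,dt.\tag{4}$$
The sequence $\Delta(u)=(\Delta_j(u))_{j\ge0}$ is equivalent to the sequence of survival probabilities $P[T>t_j]$. Its terms belong to the interval
$$I=\{s\ge0:\ h/\kappa\le\rho h+s\le\kappa h\}.$$

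We replace $\Delta(u)$ by an independent variable $b=(b_j)\in I^{\mathbb N}$, and put
$$\pi_j=\pi_j(b)=\exp\Big[-\sum_{i<j}(\rho h+b_i)\Big],\qquad e^{-\kappa t_j}\le\pi_j\le e^{-t_j/\kappa}.\tag{5}$$
Let $\varphi(s)$ be $|s|$, $s^+$, or $(-s)^+$ in cases (a), (b), and (c), respectively. Let $M=3\kappa^3$. Since $|J|\le2\kappa^3$, we have $|\Phi-V|\le M$. Define
$$F_b(u)=\sum_{j\ge0}\pi_j\Big\{c_j+e^{-\rho h}\big(e^{-\Delta_j}-e^{-b_j}\big)\Phi(x_{j+1})+M\varphi(\Delta_j-b_j)\Big\}.\tag{6}$$
Then
$$F_{\Delta(u)}(u)=J(u).\tag{7}$$

Let $F_b^n$ be the sum of the terms with $j<n$. Each brace in (6) is bounded by $Ch$ and is $C$-Lipschitz in $b_j$. Also, $h\sum_{i\ge j}\pi_i\le Ce^{-t_j/\kappa}$. Consequently,
$$|F_b-F_b^n|\le Ce^{-t_n/\kappa},\qquad |F_b-F_{b'}|\le C\sum_je^{-t_j/\kappa}|b_j-b_j'|.\tag{8}$$

The first lemma shows that nothing is gained by choosing $b\neq\Delta(u)$. It uses the residuals
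$$R_j(u)=c_j+e^{-\rho h-\Delta_j}V(x_{j+1})-V(x_j),$$
which are nonnegative by the dynamic programming inequality.

**Lemma 3.1.** For all $b$ and $u$,
$$F_b(u)-V(x^0)\ \ge\ \sum_j\pi_j(b)R_j(u),\tag{9}$$
with equality when $b=\Delta(u)$.

**Proof.** Express $c_j$ through $R_j$ in (6), and use $\pi_{j+1}=\pi_je^{-\rho h-b_j}$. The terms $\pi_jV(x_j)-\pi_{j+1}V(x_{j+1})$ sum to $V(x^0)$. Hence
$$F_b(u)-V(x^0)=\sum_j\pi_j\Big\{R_j+e^{-\rho h}\big(e^{-\Delta_j}-e^{-b_j}\big)(\Phi-V)(x_{j+1})+M\varphi(\Delta_j-b_j)\Big\}.$$
The middle term has absolute value at most $M|\Delta_j-b_j|$. In case (b), it can be negative only if $\Delta_j>b_j$. In case (c), it can be negative only if $\Delta_j<b_j$. In all three cases, the last two terms therefore have a nonnegative sum. Both vanish if $b_j=\Delta_j$. □

Let $\pi(t)=\pi_j$ for $t_j\le t<t_{j+1}$.

**Lemma 3.2.** There is $c_0>0$, depending only on $\kappa$, such that for $h\le c_0\sigma$ and all $b$ and $n$, the functional
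$$F_b^n(u)-(\sigma/8)\int_0^{t_n}\pi|u|^2dt$$
is convex on the set of controls.

**Proof.** The trajectory is an affine function of the control. Thus $\Delta_j$ is affine, convex, or concave together with $q$, and $\varphi(\Delta_j-b_j)$ is convex in each case.

Let $G_j$ be the sum of the other two terms in the $j$th brace of (6), and put $E_j^0(t)=e^{-\rho(t-t_j)}$. Integrating the identities
$$(d/dt)(E_j\Phi)=E_j(\Omega-q\Phi),\qquad (d/dt)(E_j^0\Phi)=E_j^0\Omega$$
over $[t_j,t_{j+1}]$ gives
$$G_j=\int_{t_j}^{t_{j+1}}E_jL\,dt+\int_{t_j}^{t_{j+1}}(E_j-E_j^0)\Omega\,dt+e^{-\rho h}(1-e^{-b_j})\Phi(x_{j+1}).\tag{10}$$
The last term is convex because $b_j\ge0$.

In treating the integrals, we may assume that $L$ is smooth. Indeed, $L-\sigma|u|^2/2$ has a convex $2\kappa$-Lipschitz extension to the whole space. This extension can be mollified, and the desired convexity passes to uniform limits.

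Consider a segment of controls $u+\theta v$, with trajectories $x+\theta\xi$, and write $\partial$ for differentiation in $\theta$. Set
$$d_j^2=\int_{t_j}^{t_{j+1}}(|\xi|^2+|v|^2)\,dt.$$
For $h\le1/(2\kappa)$, Assumption A3 and the Cauchy–Schwarz inequality give
$$E_j\ge1/2,\qquad |E_j-E_j^0|\le Ch,\qquad |\partial E_j|\le C\sqrt h\,d_j,\qquad |\partial^2E_j|\le Cd_j^2.$$
Assumptions A1 and A2 give $|L|+|\Omega|\le C$ and
$$|\partial L|+|\partial\Omega|\le C(|\xi|+|v|),\qquad |\partial^2\Omega|\le C(|\xi|^2+|v|^2),\qquad \partial^2L\ge\sigma|v|^2.$$
Differentiate the two integrals in (10) twice. Every resulting term other than $\int E_j\,\partial^2L\,dt$ is bounded by $Chd_j^2$. Thus
$$\partial^2G_j\ge(\sigma/2)\int_{t_j}^{t_{j+1}}|v|^2dt-Chd_j^2.\tag{11}$$

Next, $|\xi(t)|\le\kappa^2\int_0^t|v|\,ds$, and $\pi(t)\le Ce^{-(t-s)/\kappa}\pi(s)$ for $s\le t$. Therefore
$$\sqrt{\pi(t)}\,|\xi(t)|\le C\int_0^te^{-(t-s)/(2\kappa)}\sqrt{\pi(s)}\,|v(s)|\,ds.$$
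By Young's convolution inequality, $\int_0^{t_n}\pi|\xi|^2dt\le C\int_0^{t_n}\pi|v|^2dt$. Summing (11), we obtain
$$\partial^2\sum_{j<n}\pi_jG_j\ge(\sigma/2-Ch)\int_0^{t_n}\pi|v|^2dt.$$
The coefficient is at least $\sigma/4$ if $c_0$ is small enough. □

From here through Section 5, we fix $h=c_0\sigma$.

**Theorem 3.1.** Under Assumptions A1–A3, the following statements hold.

(i) For every $b\in I^{\mathbb N}$, the functional $F_b$ is strongly convex in $L^2(\pi\,dt)$ and has a unique minimizer $u_b$.

(ii) The function $g(b)=F_b(u_b)$ attains its minimum, which equals $V(x^0)$.

(iii) A control $u$ is optimal if and only if $u=u_b$ for some minimizer $b$ of $g$. One may then take $b=\Delta(u)$.

**Proof.** Strong convexity follows by letting $n\to\infty$ in Lemma 3.2. The controls form a closed bounded convex subset of $L^2(\pi\,dt)$, on which $F_b$ is continuous by dominated convergence. This proves (i).

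By (8), $g$ is continuous on the compact product space $I^{\mathbb N}$. We have $g\ge V(x^0)$ by (9), and $g(\Delta(u))\le J(u)$ by (7). This proves (ii).

If $u$ is optimal, then $F_{\Delta(u)}(u)=V(x^0)$. Thus $\Delta(u)$ minimizes $g$, and $u=u_{\Delta(u)}$. Conversely, if $F_b(u)=V(x^0)$, then (9) forces all the residuals to vanish. The equality case of (9) then gives $J(u)=V(x^0)$. □

**Remark 3.1.** The sequence $b$ can be read as a risk budget for each period. In case (b), an unused part of the budget is spent on a voluntary random stop at the end of the period, and an overrun is charged at the price $M$. The mesh is fixed, and no limit $h\to0$ is taken.

## 4. Minimum Principle

Assume in this section that $L$ is of class $C^1$. The Hamiltonian of Ref. 1, in its nondegenerate form, is
$$\mathcal H(u,x,\lambda,\mathcal L)=L(x,u)+(\Phi(x)-\mathcal L)q(x,u)+\lambda(Ax+Bu).$$
For a control $u^*$ with trajectory $x^*$, put
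$$\pi^*(t)=e^{-\rho t-z^*(t)},\qquad \mathcal L^*(t)=\pi^*(t)^{-1}\int_t^\infty\pi^*\,(L+\Phi q)\,ds.$$
Thus $\mathcal L^*$ is the expected cost-to-go of $u^*$. We call $u^*$ an *extremal* if there is an absolutely continuous $\lambda$ such that $u^*(t)$ minimizes $\mathcal H(\cdot,x^*(t),\lambda(t),\mathcal L^*(t))$ over $U$ for almost every $t$, and
$$d\lambda/dt=-\mathcal H'_x+(\rho+q)\lambda,\qquad\lim_{t\to\infty}\pi^*(t)\lambda(t)=0.\tag{12}$$

**Theorem 4.1.** Suppose that Assumptions A1–A3 hold, that $L$ is of class $C^1$, and that $u^*$ is an extremal. In case (b), suppose also that $\mathcal L^*(t)\le\Phi(x^*(t))$ for all $t$. Then $u^*=u_b$ for $b=\Delta(u^*)$.

In particular, $u^*$ is strictly better than every other control having the same survival probabilities at the times $t_j$. It is globally optimal if and only if $\Delta(u^*)$ minimizes $g$.

**Proof.** Let $u$ be another control, and set $v=u-u^*$ and $\xi=x-x^*$. Write $\partial$ for the right derivative at $u^*$ in the direction $v$. From (2),
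$$\partial J=\int_0^\infty\pi^*\big[\partial(L+\Phi q)-(L+\Phi q)\,\partial z\big]dt=\int_0^\infty\pi^*\big[\partial(L+\Phi q)-\mathcal L^*\partial q\big]dt.$$
The second equality is an integration by parts, using $(d/dt)(\pi^*\mathcal L^*)=-\pi^*(L+\Phi q)$. Since $\xi$ is bounded and $\xi(0)=0$, the integral of $(d/dt)(\pi^*\lambda\xi)$ vanishes. Adding it and using (12) gives
$$\partial J=\int_0^\infty\pi^*\,\mathcal H'_u\,v\,dt\ \ge0.\tag{13}$$

Let $F_b^0$ denote (6) without the terms containing $\varphi$. At $u^*$ and $b=\Delta(u^*)$, its derivative with respect to $b_j$ is $\pi_{j+1}D_j$, where
$$D_j=\Phi(x^*(t_{j+1}))-\mathcal L^*(t_{j+1}).$$
Differentiate the identity $J(u)=F^0_{\Delta(u)}(u)$. The exponential decay of the weights justifies termwise differentiation. We obtain
$$\partial F_b=\partial J+\sum_j\big\{M\pi_j\varphi(\partial\Delta_j)-\pi_{j+1}D_j\,\partial\Delta_j\big\}.$$
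In every case, $|D_j|\le M$. In case (b), $D_j\ge0$ by hypothesis. In case (c), $D_j\le0$, because $\mathcal L^*\ge V\ge\Phi$ along $x^*$. Each brace is thus nonnegative, and (13) gives $\partial F_b\ge0$.

By convexity, $u^*$ minimizes $F_b$. The other assertions follow from (7) and Theorem 3.1. □

**Remark 4.1.** An extremal steady state in the sense of Ref. 1 has a constant adjoint, so the limit in (12) holds automatically. Under the hypotheses of Theorem 4.1, a control starting at such a state can improve on it only by changing the mean intensity over some grid interval.

## 5. Computation of a Global Optimum

A *method* is given $A,B,X,U,x^0,\rho,\kappa,\sigma$, and the case of Assumption A3 that applies. It learns $L$, $q$, and $\Phi$ by *evaluations*. An evaluation at $(x,u)\in X\times U$ returns their values, the gradients of $q$ and $\Phi$, and some subgradient of $L$ of norm at most $\kappa$. The points may be chosen adaptively and at random.

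Let $\mathcal N(\varepsilon,\sigma)$ be the least number of evaluations with which a method can find $V(x^0)$ within $\varepsilon$, with probability at least $2/3$. The method must succeed for every problem satisfying Assumptions A1–A3, in every dimension and for every permitted choice of subgradients.

We first solve one convex problem.

**Lemma 5.1.** Given $b$, $n\ge1$, and $0<\varepsilon'\le1/2$, one can compute a step control $u$ satisfying
$$F_b^n(u)\le\inf F_b^n+\varepsilon',$$
together with the value $F_b^n(u)$ within $\varepsilon'$, from at most $C[n/(h\varepsilon')]^C$ evaluations.

**Proof.** Write $F=F_b^n$. The letter $\Pi$ denotes quantities bounded by $C(n/h)^C$. Divide each grid interval into cells of a common length $\tau$. A step control is one that is constant on each cell.

For an arbitrary control $u$ and $s\in[0,\tau]$, let $u^s$ be obtained by shifting $u$ cyclically by $s$ inside every cell. The difference $u^s-u$ has zero integral over each cell. By the variation of constants formula, the trajectories differ by at most $\Pi\tau$ on $[0,t_n]$. Within a cell, the state and $E_j$ vary by at most $C\tau$, and the distribution of the control values is unchanged. Hence $|F(u^s)-F(u)|\le\Pi\tau$. The mean of $u^s$ over $s$ is a step control. By Jensen's inequality, restricting to step controls raises $\inf F$ by at most $\Pi\tau$.

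On step controls, define $\tilde F$ by replacing the integrals in (4) with left Riemann sums over the cells, using the exact states. Then $|\tilde F-F|\le\Pi\tau$, and $\tilde F(u)$ is obtained from $t_n/\tau+1$ evaluations.

Given a step control $u$, replace each occurrence of $L$ and $\varphi$ in $\tilde F$ by its supporting affine function at the argument produced by $u$. These occurrences have positive coefficients. We thus obtain a $C^2$ minorant of $\tilde F$ that agrees with $\tilde F$ at $u$. Its first two derivatives are bounded by $\Pi$ in the norm of $L^2(0,t_n)$. Indeed, a change $v$ in the control changes each state by at most $C\sqrt{t_n}\,\|v\|$, and the control values enter only through sums with weights $\tau$.

The gradient $G$ of this minorant at $u$ is obtained from the same evaluations. For any step control $u'$ and $0<\theta\le1$, convexity of $F$ gives
$$F(u')-F(u)\ge\frac{F(u+\theta(u'-u))-F(u)}{\theta}\ge\langle G,u'-u\rangle-\Pi\theta-\Pi\tau/\theta.\tag{14}$$

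Now let $u_{i+1}$ be the projection of $u_i-G_i/\sqrt k$ on the step controls, for $i=1,\dots,k$. Expanding $\|u_{i+1}-u'\|^2$ and summing gives
$$k^{-1}\sum_{i\le k}\langle G_i,u_i-u'\rangle\le\Pi/\sqrt k.$$
Apply (14) with $\theta=\sqrt\tau$. The iterate with the smallest value of $\tilde F$ has cost within $\Pi(\sqrt\tau+1/\sqrt k)$ of $\inf F$. It remains to take $k$ and $1/\tau$ of order $(\Pi/\varepsilon')^2$. □

**Theorem 5.1.** Under Assumptions A1–A3, for $0<\varepsilon\le1/2$, a deterministic method finds $V(x^0)$ within $\varepsilon$, and a control with $J(u)\le V(x^0)+\varepsilon$, from at most
$$\exp\big[C\sigma^{-1}\log^2(1/\varepsilon)\big]$$
evaluations. The constant $C$ depends only on $\kappa$.

**Proof.** Let $\varepsilon'=c\varepsilon^{1+\kappa^2}$, with $c$ small. Let $n$ be the least integer such that $e^{-t_n/\kappa}\le\varepsilon'$. Then $n\le C\sigma^{-1}\log(1/\varepsilon)$.

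Let each of $b_0,\dots,b_{n-1}$ run through a grid of mesh $\varepsilon'h$ in $I$, and fix the remaining coordinates arbitrarily. There are at most $(C/\varepsilon')^n$ choices. Apply Lemma 5.1 to each, and retain the pair $(b,u)$ with the smallest computed value. Extend $u$ by a constant after $t_n$. The total number of evaluations has the stated bound.

By (8) and Theorem 3.1, the retained value is within $C\varepsilon'$ of $V(x^0)$, and $F_b(u)\le V(x^0)+C\varepsilon'$. Thus (9) gives
$$\sum_j\pi_j(b)R_j(u)\le C\varepsilon'.$$
For any $l$, split the equality case of (9) at $j=l$. For $j<l$, we have $\pi_j(\Delta(u))\le e^{\kappa t_l}\pi_j(b)$ by (5). The remaining sum is $\pi_l(\Delta(u))$ times the excess of the cost-to-go of $u$ over $V(x_l)$. Therefore
$$J(u)-V(x^0)\le Ce^{\kappa t_l}\varepsilon'+Ce^{-t_l/\kappa}.$$
Take the least $l$ for which the second term is at most $\varepsilon/2$. Then $e^{\kappa t_l}\le C\varepsilon^{-\kappa^2}$, so the first term is also at most $\varepsilon/2$ when $c$ is small. □

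**Remark 5.1.** Apart from evaluations, the method uses only matrix operations, exponentials, and projections on $U$. If $q$ is constant, then $\Delta(u)$ does not depend on $u$. One application of Lemma 5.1 then suffices, and the number of evaluations is polynomial in $1/\varepsilon$ and $1/\sigma$.

## 6. Lower Bound

We show that the exponent in Theorem 5.1 has the right order. All constants in this section are absolute. Two elementary lemmas will be used here and in Section 7.

**Lemma 6.1.** Consider a reference problem and a finite family of alternatives that differ from it only in the running cost. Suppose that the value of each alternative is lower than the reference value by more than $2\varepsilon$. Suppose also that each evaluation gives the reference answer for all but a fraction $\omega$ of the alternatives. Then at least $1/(3\omega)$ evaluations are needed.

**Proof.** Consider the event that the output is at least the reference value minus $\varepsilon$. It has probability at least $2/3$ on the reference problem, and at most $1/3$ on each alternative. With the same random choices, the two runs must therefore differ with probability at least $1/3$. For a uniformly chosen alternative and a method using $n$ evaluations, they differ with probability at most $n\omega$. □

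The second lemma turns a small time-dependent convex cost into a stationary one. Introduce two uncontrolled states,
$$d\theta_1/dt=-\theta_1,\qquad d\theta_2/dt=-2\theta_2,\qquad\theta_1(0)=\theta_2(0)=1.\tag{15}$$
Along their trajectory, $t=-\log\theta_1$ and $\theta_2=\theta_1^2$.

**Lemma 6.2.** Let $0<\eta\le1$. For $\theta_1\in[0,1]$ and $|\zeta|\le1$, let
$$P(\theta_1,\zeta)=\sup_i\big[\langle\alpha_i(\theta_1),\zeta\rangle+\alpha_i^0(\theta_1)\big],$$
where all the coefficients and their first two derivatives are bounded by $\eta$. Then
$$\hat P=P(\theta_1,\zeta)+2(\theta_1^2-\theta_2)+\eta^2|\zeta|^2$$
is jointly convex. For $\theta_2\in[0,1]$, its absolute value and Lipschitz constant are at most $C$.

**Proof.** Add $2\theta_1^2+\eta^2|\zeta|^2$ to one member of the supremum. The second derivative of the sum in a direction $(\dot\theta,\dot\zeta)$ is at least
$$(4-2\eta)\dot\theta^2-2\eta|\dot\theta|\,|\dot\zeta|+2\eta^2|\dot\zeta|^2\ge0.$$
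A supremum of convex functions is convex. The bounds are immediate. □

Nonconvexity will come from a scalar state $y$ and a pair of controls $v=(v_1,v_2)$:
$$dy/dt=-y+v_2,\qquad y(0)=0,\qquad \rho=1/2,\qquad q=1/2+v_1,\qquad\Phi=y,\tag{16a}$$
$$L=-y/2+\sigma|u|^2/2+\hat P.\tag{16b}$$
The full control $u$, which includes $v$, ranges over a ball of small radius $\delta$. When $\theta_2=\theta_1^2$,
$$J=\int_0^\infty\exp\Big[-t-\int_0^tv_1ds\Big]\big[v_1y+\sigma|u|^2/2+P+\eta^2|\zeta|^2\big]dt.\tag{17}$$
The exponential weight differs from $e^{-t}$ by at most $2\delta$ in $L^1(0,\infty)$.

**Theorem 6.1.** There are absolute constants $\kappa_0$ and $c>0$ such that, for $\kappa\ge\kappa_0$, $0<\sigma\le1/2$, and $0<\varepsilon\le c\sigma^{56}$,
$$\mathcal N(\varepsilon,\sigma)\ge\exp\big[c\,\sigma^{-1}\log^2(1/\varepsilon)\big].$$
This holds even when $q$ and $\Phi$ are affine and known to the method.

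**Proof.** We find about $\sigma^{-1}\log(1/\varepsilon)$ directions in which the term $v_1y$ makes the cost concave. We then cancel this concavity by a convex cost, in which a small well is hidden.

Define $\Lambda$ by $\varepsilon=\Lambda^{-56}/8$. If $c$ is small, then $\Lambda$ is as large as needed and $\sigma\ge1/\Lambda$. Put
$$H=\log\Lambda,\quad\delta=\Lambda^{-25},\quad r=\Lambda^{-27},\quad s=\Lambda^{-28},\quad K=\Lambda^{-18},\quad\eta=\Lambda^{-8}.\tag{18}$$
Thus $\varepsilon=s^2/8$. Fix a smooth function $\psi\ge0$, compactly supported in $(0,1)$, with $\int\psi^2=1$.

*Step 1. Concave directions.* With $y$ given by (16a), let
$$Q(v)=\int_0^\infty e^{-t}\big(v_1y+\sigma|v|^2/2\big)dt.$$
Let $C_0\ge1$ be a constant to be chosen, and let $k$ be the integer part of $(H-2)/(C_0\sigma)$. For $a\in\mathbb R^k$, define
$$Y_a(t)=\sum_{i=1}^ka_i\,\psi\Big(\frac{t-2}{C_0\sigma}-i+1\Big),\qquad y_a=e^{t/2}Y_a,\qquad D(t)a=\big(-y_a/\sigma,\ \dot y_a+y_a\big).$$
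The matrix function $D$ vanishes outside $[2,H]$. Its derivative of order $l\le2$ has norm at most $C\Lambda^{3/2+l}$. The control $Da$ produces the state $y_a$, and
$$Q(Da)=\int\Big[-\frac{Y_a^2}{2\sigma}+\frac\sigma2\Big(\dot Y_a+\frac32Y_a\Big)^2\Big]dt=-\gamma|a|^2,\tag{19}$$
where
$$\gamma=C_0\Big(\frac12-\frac{9\sigma^2}8\Big)-\frac1{2C_0}\int\dot\psi^2.$$
Fix $C_0$ so that $1\le\gamma\le C_0$ for all $\sigma\le1/2$. For large $\Lambda$, we have $k\ge c\sigma^{-1}\log\Lambda$.

*Step 2. The wells.* Let $\Gamma_*(a)=|a|^2$ for $|a|\le r$, and $\Gamma_*(a)=2r|a|-r^2$ otherwise. Let $\mathcal B$ be a maximal $3s$-separated subset of the ball of radius $r/2$ in $\mathbb R^k$. Comparison of volumes gives $|\mathcal B|\ge(\Lambda/6)^k$. For $\beta\in\mathcal B$, set
$$\Gamma_\beta(a)=\Gamma_*(a)-\big[(s-|a-\beta|)^+\big]^2.$$
The function $d\mapsto d^2-[(s-d)^+]^2$ is convex and increasing for $d\ge0$. On $|a|<r$, the function $\Gamma_\beta$ is its composition with $|a-\beta|$, plus an affine function. Outside the ball $|a-\beta|\le s$, it equals $\Gamma_*$. Hence $\Gamma_\beta$ is locally convex, and therefore convex.

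The supporting affine functions of $\Gamma_*$ and $\Gamma_\beta$ have slopes at most $4r$ and constant terms bounded by $Cr^2$.

*Step 3. The problems.* Add to (15) and (16) a state $\xi\in\mathbb R^k$, with
$$d\xi/dt=-\xi+w,\qquad\xi(0)=0.$$
The control is $u=(v,w)$, with $|u|\le\delta$. The set
$$X=\{0\le\theta_1,\theta_2\le1,\ |y|\le\delta,\ |\xi|\le\delta\}$$
is invariant. Write $t=-\log\theta_1$, and put
$$a=\Lambda^2e^t\xi,\qquad R(t)=\Lambda^{-2}re^{-t}\psi(t)^2.$$
For $\Gamma=\Gamma_*$ or $\Gamma_\beta$, define
$$P=K|v-D(t)a|+K\big(|w|-R(t)\big)^++\gamma e^t\psi(t-1)^2\,\Gamma(a).\tag{20}$$
The first two terms induce the controller to store a vector $a$ during $[0,1]$ and then to use $v=Da$.

The function $P$ is a supremum of affine functions of $\zeta=(\xi,u)$. Their coefficients are constant for $t\ge H$, so they extend smoothly to $\theta_1=0$. The dominant coefficient, $K\Lambda^2e^tD(t)$, is bounded by $CK\Lambda^{9/2}$. Each differentiation in $\theta_1$ costs a factor of at most $C\Lambda^2$. Thus all coefficients and their first two derivatives are bounded by $CK\Lambda^{17/2}\le\eta$.

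By Lemma 6.2, the problems (16) satisfy Assumptions A1, A2, and A3(a) with an absolute $\kappa_0$. The last bracket in (17) is bounded by $C\eta\delta$. Hence
$$|J-J^0|\le C\eta\delta^2\le s^2/16,\qquad J^0=Q(v)+\int_0^\infty e^{-t}\big(\sigma|w|^2/2+P\big)dt.\tag{21}$$

*Step 4. The reference problem.* Take $\Gamma=\Gamma_*$. We claim that $J^0\ge0$ for every control. Set
$$e_v=\int_0^\infty e^{-t}|v-Da|\,dt,\qquad e_w=\int_0^\infty e^{-t}(|w|-R)^+dt.$$
Let $\bar w(t)$ be the projection of $w(t)$ on the ball of radius $R(t)$, and put
$$\bar a=\Lambda^2\int_0^1e^t\bar w\,dt.$$
Then $|\bar a|\le r$ and $|D\bar a|\le\delta$. Since $a(t)=\Lambda^2\int_0^te^{t'}w(t')\,dt'$, we have
$$|a(t)-\bar a|\le\Lambda^4e_w,\qquad1\le t\le H.$$
It follows that
$$\int_0^\infty e^{-t}|v-D\bar a|\,dt\le e_v+\Lambda^6e_w.$$
On controls bounded by $\delta$, the functional $Q$ is $3\delta$-Lipschitz in $L^1(e^{-t}dt)$. By (19),
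$$Q(v)\ge-\gamma|\bar a|^2-3\delta(e_v+\Lambda^6e_w).$$
The last term of (20) contributes at least $\gamma|\bar a|^2-2\gamma r\Lambda^4e_w$. Therefore
$$J^0\ge(K-C\delta\Lambda^6)(e_v+e_w)\ge0.$$

*Step 5. The alternatives.* Take $\Gamma=\Gamma_\beta$, and use the control $w=R(t)\beta/r$, $v=D(t)\beta$. It is admissible, and $a(t)=\beta$ for $t\ge1$. The first two terms of (20) vanish, so
$$J^0\le-\gamma|\beta|^2+C\Lambda^{-4}r^2+\gamma(|\beta|^2-s^2)\le-s^2/2.$$
By (21), the value of each alternative is below the reference value by at least $3s^2/8>2\varepsilon$.

The running cost of the alternative $\beta$ differs from the reference cost only on the closed set
$$\{e^{-2}\le\theta_1\le e^{-1},\ |\Lambda^2\xi/\theta_1-\beta|\le s\}.$$
Outside this set, the two convex functions agree locally and have the same subgradients. The sets are disjoint for distinct $\beta$. Lemma 6.1 gives $\mathcal N(\varepsilon,\sigma)\ge(\Lambda/6)^k/3$, which proves the theorem. □

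Theorems 5.1 and 6.1 together give the following result.

**Corollary 6.1.** For fixed $\kappa\ge\kappa_0$, uniformly in $0<\sigma\le1/2$ and $0<\varepsilon\le c\sigma^{56}$,
$$\log\mathcal N(\varepsilon,\sigma)\asymp\sigma^{-1}\log^2(1/\varepsilon).$$

**Remark 6.1.** Strong convexity in the control is needed for a quasi-polynomial bound. If $L$ is only required to be convex, Theorem 6.1 applies with $\sigma$ of order $\varepsilon^{1/56}$. At least $\exp(c\varepsilon^{-1/56})$ evaluations are then needed for small $\varepsilon$.

## 7. Systems with Two Jumps

Suppose that the first jump starts a second stage, which ends at a second jump. The stages have data $(A_i,B_i,U_i,L_i,q_i)$, $i=1,2$, with the same $X$ and $\rho$. The state is continuous at the first jump.

The second stage has a terminal cost $\Phi$ and satisfies Assumptions A1–A3. Its value function $V_2$ is the terminal cost of the first stage. The other data of the first stage satisfy Assumptions A1, A2, and A3(a). Define $\mathcal N_2(\varepsilon,\sigma)$ as in Section 5, counting evaluations of the data of both stages.

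**Theorem 7.1.** There are absolute constants $\kappa_0,\varepsilon_0,c>0$ such that, for $\kappa\ge\kappa_0$, $0<\sigma\le1/4$, and $0<\varepsilon\le\varepsilon_0$,
$$\exp\big(c\,\varepsilon^{-1/7}\big)\le\mathcal N_2(\varepsilon,\sigma)\le\exp\big[C\varepsilon^{-2}\log^3(1/\varepsilon)\big],$$
where $C$ depends only on $\kappa$.

**Proof.** *Upper bound.* Take $h=\varepsilon$, and let $n$ be the least integer with $e^{-t_n/\kappa}\le\varepsilon$. For a stage with terminal cost $\Psi$, consider
$$\sum_{j<n}\pi_j\Big\{\int_{t_j}^{t_{j+1}}L\,dt+b_j\Psi(x_{j+1})+M\varphi(\Delta_j-b_j)\Big\}.\tag{22}$$
If $\Psi$ is bounded by $C$ and is $C$-Lipschitz, each brace differs from the corresponding brace of (6) by at most $Ch^2$. Statements (7)–(9) use neither convexity nor smoothness of the terminal cost, and they remain valid after $M$ is enlarged. Hence the value of the stage is within $C\varepsilon$ of the infimum of (22) over the controls and over a grid of at most $(C/\varepsilon)^n$ vectors $b$. This holds uniformly in the initial state.

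The function $V_2$ is bounded by $C$ and is $C$-Lipschitz. Indeed, under one control, two initial states at distance $d$ give trajectories at distance at most $\kappa d$, and values of $z(t)$ differing by at most $\kappa^2td$. The approximation therefore applies to both stages.

For the second stage, (22) is jointly convex in the initial state and the control. Substitute it for each of the $n$ terms $V_2(x_{j+1})$ in the first stage. The coefficients $\pi_jb_j$ are nonnegative and have a bounded sum. Up to $C\varepsilon$, the two-stage value is thus the least of $(C/\varepsilon)^{n(n+1)}$ optimal values of convex problems, each involving $n+1$ controls.

The proof of Lemma 5.1 applies to each of these problems, with all $n+1$ controls shifted and discretized together. Each needs polynomially many evaluations in $1/\varepsilon$. Rescaling $\varepsilon$ gives the upper bound.

*Lower bound.* Constants are now absolute. Let $k$ be a large integer and $\delta=k^{-3}$. Use the states $(\theta_1,\theta_2,y,\xi)$, the set $X$, and the function $\psi$ of Section 6. With $t=-\log\theta_1$, put
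$$S=\sum_{i=1}^k\psi\big(k(t-1)-i+1\big)\,\xi_i.$$
Thus a first jump in $[1,2]$ selects one coordinate of $\xi$.

In the second stage, $\theta_1$, $\theta_2$, and $\xi$ are frozen. The control is $u=v$, with $|v|\le\delta$. The data are (16), with $\zeta=(y,\xi)$ and
$$P=(y+S)^2/4=\max_{|\alpha|\le C\delta}\big[\alpha(y+S)-\alpha^2\big].$$
Lemma 6.2 applies with $\eta=C\delta k^2=C/k$. At states with $y=0$ and $\theta_2=\theta_1^2$, formula (17) gives $V_2=W(S)+O(\delta^2/k^2)$, where
$$W(S)=\inf_v\int_0^\infty e^{-t}\big[v_1y+\sigma|v|^2/2+(y+S)^2/4\big]dt.$$

We claim that
$$-\delta|S|/2\ \le\ W(S)-W(0)\ \le\ -\delta|S|/50+S^2/4.\tag{23}$$
The first inequality follows from $|y|\le\delta$. For the second, the constant control $v=(-\delta/2,\delta/2)$ shows that
$$W(0)\le\delta^2(-1/8+1/16+1/48)=-\delta^2/24.$$
Every control sufficiently close to optimal for $S=0$ therefore satisfies $\int e^{-t}|y|\,dt\ge\delta/25$. Replace it by $\pm\operatorname{sign}(y)\,v$, with $\operatorname{sign}(0)=1$. The state becomes $\pm|y|$, and the cost for $S=0$ is unchanged. Choosing the sign opposite to that of $S$ proves (23).

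In the first stage, use (15) and
$$dy/dt=-y,\qquad d\xi/dt=-\xi+w,\qquad y(0)=0,\qquad\xi(0)=0,\qquad|w|\le\delta.$$
Take
$$q_1=1/2,\qquad L_1=\sigma|w|^2/2+C_1\delta k^{-1/2}\,\Gamma(w).$$
The total cost is $\int_0^\infty e^{-t}(L_1+V_2/2)\,dt$.

The reference problem has $\Gamma(w)=|w|$. On the $i$th of the $k$ subintervals of $[1,2]$, we have $|S|\le C\int_0^2|w_i|\,dt$, and $S$ vanishes outside $[1,2]$. Consequently,
$$\int_0^\infty e^{-t}|S|\,dt\le Ck^{-1/2}\int_0^\infty e^{-t}|w|\,dt.$$
Fix $C_1$ large enough. By (23), the reference value is then at least $W(0)/2-C\delta^2/k^2$.

The alternatives are indexed by $\beta\in\{-k^{-1/2},k^{-1/2}\}^k$. For a constant $\tau\in(0,1)$ to be chosen, they have
$$\Gamma_\beta(w)=\max\{\langle e,w\rangle:\ |e|\le1,\ \langle e,\beta\rangle\le\tau\}.$$
Use the constant control $w=\mu\delta k^{-1/2}\beta$, where $0<\mu\le1$. Then
$$\Gamma_\beta(w)=\tau\mu\delta k^{-1/2},\qquad|\xi_i(t)|=\mu\delta(1-e^{-t})/k.$$
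By (23), there is an absolute $c_2>0$ such that the cost is at most
$$W(0)/2+\big(\mu^2/8+C_1\tau\mu-c_2\mu\big)\delta^2/k+C\delta^2/k^2.$$
Fix $\tau$ and $\mu$ small enough that the coefficient in parentheses is negative. For large $k$, each alternative has a value below the reference value by at least $c\delta^2/k=ck^{-7}$.

If $w\neq0$ and $\langle\beta,w\rangle\le\tau|w|$, then $\Gamma_\beta(w)=|w|$, and $w/|w|$ is a subgradient of both functions. At $w=0$, both functions vanish and have the subgradient $0$. For fixed $w$, Hoeffding's inequality (Ref. 11) bounds the fraction of vectors $\beta$ with $\langle\beta,w\rangle>\tau|w|$ by $\exp(-\tau^2k/2)$.

Take $k$ to be the integer part of a sufficiently small multiple of $\varepsilon^{-1/7}$. Lemma 6.1 completes the proof. □

**Remark 7.1.** By (23), the controlled intensity of the second stage creates a concave kink in $W$. The time of the first jump applies this kink to a randomly selected coordinate of the state, so one scalar nonconvexity becomes many. Theorem 3.1 shows that no such multiplication occurs with a single stopping time under Assumptions A1–A3. The exact power of $1/\varepsilon$ in Theorem 7.1 is not determined here.

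## References

1. BOUKAS, E. K., HAURIE, A., and MICHEL, P., *An Optimal Control Problem with a Random Stopping Time*, Journal of Optimization Theory and Applications, Vol. 64, pp. 471-480, 1990.
2. SORGER, G., *Maximum Principle for Control Problems with Uncertain Horizon and Variable Discount Rate*, Journal of Optimization Theory and Applications, Vol. 70, pp. 607-618, 1991.
3. DAVIS, M. H. A., *Markov Models and Optimization*, Chapman and Hall, London, England, 1993.
4. SCHUMACHER, I., *On Optimality, Endogenous Discounting and Wealth Accumulation*, CORE Discussion Paper 2006/103, Université Catholique de Louvain, 2006.
5. GOENKA, A., LIU, L., and NGUYEN, M. H., *SIR Economic Epidemiological Models with Disease Induced Mortality*, Working Paper 1150, Toulouse School of Economics, 2021.
6. ANDREWS, J., and VLADIMIRSKY, A., *Deterministic Control of Randomly-Terminated Processes*, Interfaces and Free Boundaries, Vol. 16, pp. 1-40, 2014; arXiv:1310.7161.
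7. CHOW, C. S., and TSITSIKLIS, J. N., *The Complexity of Dynamic Programming*, Journal of Complexity, Vol. 5, pp. 466-488, 1989.
8. MILNOR, J., *Morse Theory*, Princeton University Press, Princeton, New Jersey, 1963.
9. VAVASIS, S. A., *Approximation Algorithms for Indefinite Quadratic Programming*, Mathematical Programming, Vol. 57, pp. 279-311, 1992.
10. NEMIROVSKI, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
11. HOEFFDING, W., *Probability Inequalities for Sums of Bounded Random Variables*, Journal of the American Statistical Association, Vol. 58, pp. 13-30, 1963.
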